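# Short proofs of the combinatorial properties of support vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Veelaert showed that the Chebyshev separation of two finite sets whose projected convex hulls intersect can be found by moving the sets through each other and selecting an elemental subset of maximal height. We give a short proof of this theorem that uses only linear algebra. The key observation is that an optimal separating hyperplane already encloses the displaced points. The proof needs no Haar condition and gives an explicit value for the displacement. We also obtain the Radon criterion for maximal margin separation as the equality case of a single inequality.

**Keywords** Separating hyperplanes · Enclosing hyperplanes · Elemental subsets · Radon partition · Maximal margin

**Mathematics Subject Classification (2020)** 52A37 · 52A35

## 1 Introduction

A linear classifier separates two sets of data points by a hyperplane, placed as far from the data as possible. If distances are measured orthogonally, we obtain the maximal margin hyperplane of a support vector machine. If they are measured along a coordinate axis, we obtain a Chebyshev separation. In both cases the optimum is determined by a few data points, the support vectors.

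Veelaert [13] related these points to Radon partitions. His main result, Theorem 7 of [13], turns a Chebyshev separation into a Chebyshev approximation. One class is lowered and the other is raised, and the optimum is then read off from a subset of $d+1$ points of maximal height. His proof compares the rates at which the heights of different subsets grow with the displacement. It relies on Radon's Theorem with uniqueness, on the minimax theorem of de la Vallée Poussin [12], and on two earlier results about enclosures of $d+1$ points. It also needs a two-set version of Carathéodory's Theorem, which is a form of Kirchberger's Theorem [8]. The data are assumed to satisfy the Haar condition. We know of no later proof of this result.

Later work has dealt with the companion statement in [13], which says that a margin is maximal when the support vectors project orthogonally onto a Radon partition, and conversely. Adams, Farnell and Story [1] and Hajnal [6] treat this criterion with the Karush–Kuhn–Tucker conditions. Soberón [11] gives an elementary proof of its necessity: he separates the projected support vectors inside the hyperplane, passes to a plane, and rotates the hyperplane.

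In this paper we prove both results from the definitions. For the main result we follow one hyperplane during the displacement, instead of all subsets of $d+1$ points. This reduces the comparison of separation and enclosure to one line of inequalities (Lemma 1). A reader who accepts the minimax theorem and the existence of optima in bounded linear programs, as [13] does, needs little else. We assume neither, and supply what is needed by a short induction.

The tools themselves are classical. Lemma 2 is a standard formula of Chebyshev approximation [4, 12], also used in [13]. Lemma 3 is Farkas' Lemma with an independence clause [9]. Proofs of Farkas' Lemma by induction on the number of inequalities were given by Gale [5] and Bartl [2], and restriction to a violated constraint is the basic step of Seidel's algorithm [10]. Lemma 4 is the resulting form of linear programming duality. For the margin criterion we use the familiar closest pair of the two convex hulls [3, 7]. What we add is Lemma 1 and the short route through these tools.

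Section 2 compares separations with enclosures. Section 3 introduces heights and balanced weights, and Section 4 constructs an optimal elemental subset. The main result follows in Section 5. Section 6 treats maximal margins.

## 2 From separation to enclosure

Let $S\subset\mathbb R^d$ be a finite set, partitioned into non-empty classes $S^+$ and $S^-$. Put $\sigma_p=1$ on $S^+$ and $\sigma_p=-1$ on $S^-$. For a point $p=(x_1,\dots,x_d)$ and a coefficient vector $a\in\mathbb R^d$, let

$$\pi(p):=(x_1,\dots,x_{d-1},0),\qquad u_p:=(1,x_1,\dots,x_{d-1}),\qquad f_a(p):=x_d-a\cdot u_p .$$

The *signed residual* of $p\in S$ is $r_p(a):=\sigma_pf_a(p)$. It is an affine function of $a$ with gradient $-\sigma_pu_p$. We consider the three problems of [13].

- *Separation.* $\delta(S^+,S^-)$ is the largest $t$, of either sign, for which some $a$ satisfies
$$r_p(a)\ge t\qquad(p\in S).\tag{1}$$
- *Unsigned enclosure.* $\epsilon(T)$ is the smallest $\epsilon$ for which some $a$ satisfies $|f_a|\le\epsilon$ on the finite set $T$.
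- *Signed enclosure.* $\epsilon(T^+,T^-)$ is the smallest $\epsilon$ for which some $a$ satisfies $f_a\ge-\epsilon$ on $T^+$ and $f_a\le\epsilon$ on $T^-$.

We lower $S^+$ and raise $S^-$ by sending $p$ to $p_\tau:=p-(0,\dots,0,\sigma_p\tau)$. The images of $S$, $S^\pm$ and a subset $E\subseteq S$ are denoted by $T_\tau$, $T_\tau^\pm$ and $E_\tau$. Displaced points that coincide are counted separately. This occurs for only finitely many $\tau$, so it does not affect a statement about all large $\tau$. The displacement leaves $u_p$ unchanged, and

$$\sigma_pf_a(p_\tau)=r_p(a)-\tau.\tag{2}$$

**Lemma 1** *Suppose that $\delta=\delta(S^+,S^-)$ exists, and let $a^*$ solve (1) for $t=\delta$. Put $R:=\max_{p\in S}r_p(a^*)$ and $\tau_0:=(\delta+R)/2$. Then for all $\tau\ge\tau_0$,*

$$\epsilon(T_\tau)=\epsilon(T_\tau^+,T_\tau^-)=\tau-\delta .$$

*Proof* By (2), the conditions for a signed enclosure are those of (1) with $t=\tau-\epsilon$. Hence $\epsilon(T_\tau^+,T_\tau^-)=\tau-\delta$, as noted in [13]. Every unsigned enclosure is also a signed one, so none has $\epsilon<\tau-\delta$. For $\tau\ge\tau_0$ and every $p\in S$,

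$$-(\tau-\delta)\;\le\; r_p(a^*)-\tau\;\le\; R-\tau\;\le\;\tau-\delta.\tag{3}$$

By (2), $a^*$ therefore gives an unsigned enclosure with $\epsilon=\tau-\delta$. □

It remains to show that $\delta$ exists and that $\tau-\delta$ is the largest height of an elemental subset.

## 3 Elemental subsets and Radon partitions

### 3.1 Height of an elemental subset

**Definition 1** A set $E$ of $d+1$ points is *elemental* if the vectors $u_p$, $p\in E$, span $\mathbb R^d$. Let $M_E$ be the matrix with rows $(1,p)$, $p\in E$, and let $C_p$ be the cofactors of its last column. The *height* of $E$ is

$$h(E):=|\det M_E|\Big/\sum_{p\in E}|C_p| .$$

The spanning condition says that some $C_p$ is non-zero, so these are the elemental subsets of [13], where the height is written $\epsilon(E)$. The Haar condition, which we do not impose, requires every $C_p$ to be non-zero.

**Lemma 2** *Let $E$ be elemental. Up to a common sign, there are unique numbers $\lambda_p$, $p\in E$, with $\sum\lambda_pu_p=0$ and $\sum|\lambda_p|=1$. For every $a$,*

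$$h(E)=\Big|\sum_{p\in E}\lambda_pf_a(p)\Big|.\tag{4}$$

*In particular, $h(E)\le\epsilon(T)$ whenever $E\subseteq T$.*

*Proof* The linear dependencies among $d+1$ vectors that span $\mathbb R^d$ form a line. We have $\sum C_pu_p=0$, since each coordinate of this sum expands a determinant with a repeated column. Thus $\lambda_p=\pm C_p/\sum_q|C_q|$, and $\sum C_pf_a(p)=\sum C_pf_0(p)=\det M_E$. This gives (4), whose right side is at most $\max_{p\in E}|f_a(p)|$. □

### 3.2 Balanced weights

**Definition 2** Weights $w_p\ge0$ on a set $F\subseteq S$ are *balanced* if $\sum w_p=1$ and $\sum w_p\sigma_pu_p=0$. The set $F$ is *balanced* if it carries such weights.

These equations say that each class has total weight $1/2$ and that the weighted centroids of the two classes have the same projection. Hence $F$ is balanced exactly when

$$\operatorname{conv}\pi(F\cap S^+)\cap\operatorname{conv}\pi(F\cap S^-)\ne\emptyset,$$

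that is, when the classes induce a Radon partition of the projected points.

The equation $\sum w_p\sigma_pu_p=0$ is also equivalent to $\sum w_pr_p$ being a constant function of $a$. We call this constant $\gamma(w)$. Averaging the inequalities of (1) shows that

$$t\le\gamma(w)\quad\text{whenever (1) has a solution.}\tag{5}$$

If $w$ is balanced on an elemental subset $E$, we can take $\lambda_p=\sigma_pw_p$ in Lemma 2. The weights $w_p=|\lambda_p|$ are therefore determined by $E$, and we write $\gamma(E)$ for $\gamma(w)$. The same $\lambda_p$ serve for $E_\tau$, so (2) and (4) give

$$h(E_\tau)=|\gamma(E)-\tau|.\tag{6}$$

## 4 Existence of an optimal elemental subset

We first find a small certificate for the infeasibility of a system of inequalities.

**Lemma 3** *Let $g_1,\dots,g_n$ be affine functions on a non-empty real affine space, and suppose that the system $g_1\ge0,\dots,g_n\ge0$ has no solution. Then there are an index set $I$ and numbers $w_i>0$ such that the functions $g_i$, $i\in I$, are linearly independent and $\sum_{i\in I}w_ig_i=-1$ identically.*

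*Proof* We use induction on $n$, the case $n=0$ being vacuous. We may assume that the first $n-1$ inequalities have a solution $a$, since otherwise the induction hypothesis applies to them. Then $g_n(a)<0$. If $g_n$ is constant, take $I=\{n\}$.

Otherwise $g_n=0$ defines a hyperplane $L$, on which the first $n-1$ inequalities have no solution. By induction, $\sum_{i\in J}w_ig_i=-1$ on $L$, with $w_i>0$ and with the $g_i$, $i\in J$, independent on $L$. An affine function that vanishes on $L$ is a multiple of $g_n$. Hence for some real $w_n$ we have, on the whole space,

$$\sum_{i\in J}w_ig_i+w_ng_n=-1 .$$

Evaluation at $a$ gives $w_ng_n(a)\le-1$, so $w_n>0$. Since $g_n$ is non-zero and vanishes on $L$, adding it preserves independence. Take $I=J\cup\{n\}$. □

For the system (1), this certificate is carried by an elemental subset.

**Lemma 4** *If $S$ is balanced and contains an elemental subset, then $\delta(S^+,S^-)$ exists and equals $\gamma(E)$ for some balanced elemental subset $E$.*

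*Proof* We claim that if (1) has no solution for a given $t$, then $\gamma(E)<t$ for some balanced elemental subset $E$. Lemma 3, applied to $g_p:=r_p-t$, gives independent functions $g_p$, $p\in I$, with $\sum_{p\in I} w_pg_p=-1$.

The span of all the $g_p$, $p\in S$, thus contains the constants, and their gradients span $\mathbb R^d$. So they span the $(d+1)$-dimensional space of affine functions, and we can extend $I$ to a set $E\subseteq S$ that indexes a basis. This set has $d+1$ points and its gradients span $\mathbb R^d$, so it is elemental. With $w_p:=0$ on $E\setminus I$ and $W:=\sum w_p$, we have

$$\sum_{p\in E}\frac{w_p}{W}\,r_p=t-\frac1W,$$

which proves the claim.

Since $S$ is balanced, (5) shows that (1) has no solution for large $t$. By the claim, balanced elemental subsets exist. Among these finitely many sets, choose $E$ with $\gamma(E)$ least. Then (1) has a solution for $t=\gamma(E)$ by the claim, and for no larger $t$ by (5). □

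## 5 Separations from subsets of maximal height

We can now prove Theorem 7 of [13]. Of the standing assumptions made there we keep only the existence of an elemental subset, without which the maximum below is undefined.

**Theorem 1** *Suppose that $S$ contains an elemental subset and that $\operatorname{conv}\pi(S^+)\cap\operatorname{conv}\pi(S^-)\neq\emptyset$. Then $\delta(S^+,S^-)$ exists, and for all $\tau\ge\tau_0$, with $\tau_0$ as in Lemma 1,*

$$\max_{E\subseteq T_\tau\ \mathrm{elemental}}h(E)=\epsilon(T_\tau)=\epsilon(T_\tau^+,T_\tau^-)=\tau-\delta(S^+,S^-).$$

*Proof* The set $S$ is balanced, so by Lemma 4, $\delta=\delta(S^+,S^-)$ exists and equals $\gamma(E)$ for a balanced elemental subset $E$. Lemma 1 gives the last two equalities. By Lemma 2, no elemental subset of $T_\tau$ has height above $\epsilon(T_\tau)=\tau-\delta$. By (6), $E_\tau$ has exactly this height. □

The inequalities (3) also show that every subset of maximal height yields a Radon partition, which is Lemma 5 of [13].

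**Corollary 1** *In Theorem 1, let $\tau>\tau_0$, and let $E\subseteq S$ be any elemental subset for which $h(E_\tau)$ is maximal. Then $E$ is balanced, and $r_p(a^*)=\delta$ for each $p\in E$ with $C_p\ne0$.*

*Proof* Put $w_p:=\sigma_p\lambda_p$. By (2) and (4), the common sign of the $\lambda_p$ can be chosen so that

$$\tau-\delta=\sum_{p\in E}w_p\,\big(\tau-r_p(a^*)\big),\qquad \sum_{p\in E}|w_p|=1 .$$

The last inequality of (3) is now strict, so $-(\tau-\delta)<\tau-r_p(a^*)\le\tau-\delta$. The sum can therefore reach $\tau-\delta$ only if each non-zero $w_p$ is positive and has $r_p(a^*)=\delta$. Since $\sum w_p\sigma_pu_p=\sum\lambda_pu_p=0$, the weights are balanced. □

## 6 Separation with maximal margin

We now measure distances orthogonally, and no longer require an elemental subset. Let $H$ be a hyperplane that strictly separates $S^+$ from $S^-$. Its *margin* $m$ is its distance to the nearest point of $S$. Its *support vectors* are the points of $S$ at distance $m$, and they form sets $V^+\subseteq S^+$ and $V^-\subseteq S^-$.

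**Theorem 2** *The hyperplane $H$ has maximal margin if and only if the orthogonal projections of $\operatorname{conv}V^+$ and $\operatorname{conv}V^-$ on $H$ intersect.*

*Proof* Choose orthonormal coordinates in which $H$ is $x_d=0$ and $S^+$ lies above $H$. For all $y\in\operatorname{conv}S^+$ and $z\in\operatorname{conv}S^-$,

$$\|y-z\|\ge y_d-z_d\ge 2m.\tag{7}$$

Equality holds throughout exactly when $\pi(y)=\pi(z)$, $y\in\operatorname{conv}V^+$ and $z\in\operatorname{conv}V^-$. So the distance $D$ between $\operatorname{conv}S^+$ and $\operatorname{conv}S^-$, which is attained by compactness, satisfies $m\le D/2$, with equality exactly when the projections intersect.

This holds for every separating hyperplane, so it suffices to find one with margin at least $D/2$. Let $\|y-z\|=D$. Each $p\in S^+$ satisfies $(p-y)\cdot(y-z)\ge0$, since otherwise a small step from $y$ towards $p$ would come closer to $z$. Likewise $(p-z)\cdot(y-z)\le0$ on $S^-$. Hence the perpendicular bisector of $y$ and $z$ is such a hyperplane. □

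The "if" part, applied to a Chebyshev separation with $\delta>0$, is Theorem 8 of [13]. The "only if" part is the statement reproved in [11]. The argument above gives both at once, without multipliers, a rotation or an appeal to the separation theorem.

At most $d+1$ support vectors are needed for the Radon partition. Indeed, if $V^+\cup V^-$ is balanced in the coordinates above, then by averaging, the inequalities $r_p\ge t$ on this set have no solution for large $t$. Lemma 3 then gives, after normalization, balanced weights on points whose functions $r_p-t$ are independent. There are at most $d+1$ such points.

## 7 Conclusion

Separation turns into enclosure because the signed residuals of an optimal separating hyperplane lie in a bounded interval $[\delta,R]$. The displacement subtracts $\tau$ from all of them. Once $\tau$ passes the midpoint of the interval, the smallest residuals have become the largest in absolute value, so the support vectors of the separation lie on the boundary of the enclosure. This observation replaces the comparison of growth rates in [13], and one induction replaces the theorems of Radon, Carathéodory and de la Vallée Poussin. Neither step needs the Haar condition.
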